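# The Effective Calibration Size of Conformal Prediction with Reused Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split, cross- and rolling conformal prediction all compare a test point with observations held out from the models that score them. They differ in which observations each model is trained on, and this decides whether coverage holds conditionally on the data. We determine what happens for every pattern of training sets. For i.i.d. data and arbitrary learners, each pattern has an *effective calibration size* $n_{\rm eff}$, given by a convex program over the cliques of observations that train one another's models. The worst-case variance of the held-out error is exactly $1/n_{\rm eff}$. Training-conditional miscoverage exceeds $2\alpha$ by at most order $n_{\rm eff}^{-1/2}$, with a matching lower bound for every pattern. Along any sequence of patterns, the best asymptotic guarantee is exactly $\min\{1,2\alpha/(1-\kappa)\}$, where $\kappa$ is the weight that boundedly many cliques can cover. For permutation-invariant learners, Hamming balls take the place of cliques. As consequences, rolling conformal prediction trains on the most data of any pattern with $n_{\rm eff}=n$, and data reuse can beat a holdout set by at most the sharp factor $e$.

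## 1 Introduction

A prediction set $\mathcal C$ is usually built once and used many times. Its user therefore cares about the miscoverage rate of the set actually obtained,
$$\alpha_P=\mathbb P(Z_{n+1}\notin\mathcal C\mid Z_1,\dots,Z_n),\tag{1}$$
and not only about the mean of this rate. Split conformal prediction controls $\alpha_P$ by keeping the calibration data away from training (Vovk, 2012).

Methods that use each observation in both roles behave very differently from one another, although they share a marginal guarantee of about $1-2\alpha$. For $K$-fold methods, $\alpha_P$ is at most $2\alpha$ plus an error that decays with the size of one fold. For the jackknife+, $\alpha_P$ can be close to one with constant probability (Bian and Barber, 2023). For the rolling conformal prediction (rolling-CP) of Cheng, Liang and Barber (2026), $\alpha_P\le 2\alpha+O_P(n^{-1/2})$ for any sequential learner.

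These results concern three particular ways of reusing data. We ask: *which patterns of data reuse give training-conditional coverage for every learner, and how many calibration points is each pattern worth?* We answer both parts for all patterns that are fixed before the data are seen.

### 1.1 Setting and background

Let $Z_1,\dots,Z_{n+1}$ be i.i.d. from $P$ on a standard Borel space. A **design** is a list of $m$ *comparisons*. Comparison $j$ has a calibration index $i_j\in[n]$, a training set $T_j\subseteq[n]\setminus\{i_j\}$ and a weight $w_j>0$, with $\sum_jw_j=1$. An index may be used in many comparisons. For a vector $\lambda$ and $J\subseteq[m]$, write $\lambda(J)=\sum_{j\in J}\lambda_j$.

Comparison $j$ uses an arbitrary measurable score $s_j(z)=s_j(z;Z_{T_j})$, and the training rule may vary with $j$. Scores may also depend on a random seed independent of the data, which is then included in the conditioning in (1). Define
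$$\widehat p(z)=\sum_{j=1}^m w_j\mathbf 1\{s_j(Z_{i_j})\ge s_j(z)\},\qquad \mathcal C=\{z:\widehat p(z)>\alpha\},\tag{2}$$
where $\alpha\in(0,1/2)$ throughout.

**Background: conformal methods as designs.** Split conformal prediction uses one training set for all comparisons. Cross-conformal prediction (Vovk, 2015) takes $T_j$ to be the complement of the fold containing $i_j$. Rolling-CP takes $i_j=j$ and $T_j=[j-1]$. Their usual "$+1$" corrections amount to replacing $\alpha$ by $\alpha-(1-\alpha)/m$. The CV+ and jackknife+ intervals contain the corresponding cross-conformal sets (Barber et al., 2021), so they inherit our upper bounds.

**Background: held-out errors.** A design also defines a cross-validation estimate. Given losses $\ell_j(z)=\ell_j(z;Z_{T_j})$, which may also depend on the seed, put
$$R_j=\int\ell_j\,dP,\qquad g_j=\ell_j(Z_{i_j})-R_j .$$
Then $\sum_jw_jg_j$ is the error of the average held-out loss as an estimate of the average risk of the fitted models. Let $\mathcal L$ be the class of all distributions and losses with $\mathbb Eg_j^2\le1$ for every $j$.

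### 1.2 The effective calibration size

For nonempty $N\subseteq[n]$, define the **clique**
$$K_N=\{j:\ N\setminus T_j=\{i_j\}\}.$$
Each model in $K_N$ sees all of $N$ except its own calibration point. A learner can therefore make all their held-out losses equal to one checksum of $Z_N$, so that the whole clique is worth a single observation.

Call $\lambda\in[0,\infty)^m$ *feasible* if $\lambda(K_N)\le1$ for every $N$, and define
$$\frac1{n_{\rm eff}}=\min_{\lambda\text{ feasible}}\sum_j\frac{w_j^2}{\lambda_j},\qquad n_\star=\max_{\lambda\text{ feasible}}\sum_j\lambda_j.\tag{3}$$
We have $1\le n_{\rm eff}\le n_\star$, by taking $\lambda=w$ and by Cauchy–Schwarz. Choosing $w$ proportional to a maximizer in (3), and discarding comparisons of weight zero, gives $n_{\rm eff}=n_\star$. Thus the best weights solve a linear program.

When the $i_j$ are distinct, these are graph parameters. Let the *mutual-training graph* $G$ join $j$ and $k$ if $i_j\in T_k$ and $i_k\in T_j$. Every $K_N$ is a clique of $G$, and every clique of $G$ lies in some $K_N$. Hence $n_\star$ is the fractional independence number of $G$. For equal weights, $n_{\rm eff}\ge m/\omega(G)$, where $\omega(G)$ is the clique number.

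**Organization and preview of main results.** Section 2 shows that $1/n_{\rm eff}$ is the exact worst-case variance of a design, and that the worst-case size of $\alpha_P-2\alpha$ is of order $n_{\rm eff}^{-1/2}$. It also finds the exact asymptotic guarantee when $n_{\rm eff}$ does not diverge. Section 3 treats permutation-invariant learners, and Section 4 optimizes over designs. Longer proofs are in the Appendix.

### 1.3 Examples of designs

All three examples use equal weights.

**Example 1 (Standard methods).** For split conformal prediction with $h$ calibration points, $G$ has no edges and $n_{\rm eff}=h$. For rolling-CP, $G$ has no edges and $n_{\rm eff}=n$. With $K$ folds of size $h$, we have $\omega(G)=K$ and $G$ is covered by $h$ cliques, so $n_{\rm eff}=h$. Leave-one-out has $n_{\rm eff}=1$.

**Example 2 (Cyclic windows).** Let the model that scores $Z_i$ omit the indices $i,\dots,i+h-1$ modulo $n$. Two indices are adjacent when their cyclic distance is at least $h$, so $\omega(G)=\lfloor n/h\rfloor$. Averaging the constraints over rotations of a largest clique gives $n_{\rm eff}=n/\lfloor n/h\rfloor$. In particular, $n_{\rm eff}=n$ when $n/2<h<n$, although no ordering of the data makes this design sequential.

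**Example 3 (A warm start).** To avoid poorly trained early models in rolling-CP, one might score the first $\gamma n$ points by leave-one-out among themselves. This creates one clique of weight $\gamma$, so $n_{\rm eff}\le\gamma^{-2}$ for all $n$.

### 1.4 Related work

The closest results are those of Vovk (2012), Bian and Barber (2023) and Cheng, Liang and Barber (2026) described above. Our Lemma 2.3 is an integrated form of the pigeonhole argument in the last paper, whose tightness example also underlies our way of attaining $2\alpha$. The use of modular sums to synchronize held-out scores comes from the counterexamples of Bian and Barber.

Blum, Kalai and Langford (1999) studied the error $\sum_jw_jg_j$. They showed that $K$-fold cross-validation is no worse than a single holdout fold, and introduced progressive validation, the counterpart of rolling-CP for losses. Stronger guarantees hold under algorithmic stability (Kale, Kumar and Vassilvitskii, 2011; Bayle et al., 2020; Liang and Barber, 2025), which bagging can supply (Soloff, Barber and Willett, 2024). Nachum, Urbanke and Weinberger (2026) prove lower bounds for $K$-fold cross-validation of empirical risk minimizers. To our knowledge, no earlier work characterizes general designs.

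Our upper bounds use the orthogonal decomposition of Hoeffding (1948) and Efron and Stein (1981). Janson (2004) obtains concentration from fractional covers of a dependency graph, and we borrow his averaging argument in Proposition 1(a). Our $G$ is not a dependency graph: Example 2 has $G$ empty despite heavily overlapping training sets. Training sets also play the role of side information in index coding and guessing games (Riis, 2007; Bar-Yossef et al., 2011). Proposition 1(b) adapts inner-product constructions from that literature (Peeters, 1996; Blasiak, Kleinberg and Lubetzky, 2013).

## 2 Main results

All lower bounds below hold for any nonatomic $P$, since a draw from $P$ can then encode any finite collection of independent random variables. In lower bounds on failure probabilities, the seed can be fixed by averaging. We write $\operatorname{frac}(x)$ for the fractional part of $x$.

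### 2.1 The worst-case variance

**Theorem 1 (Exact value of a design).** *For every design:*

*(a)* $\displaystyle\sup_{\mathcal L}\ \mathbb E\Big(\sum_jw_jg_j\Big)^2=\frac1{n_{\rm eff}}.$

*(b) Let the estimate $\widehat R$ and the probability vector $\widehat w$ range over all measurable functions of the held-out losses $(\ell_j(Z_{i_j}))_{j\le m}$. Then*
$$\inf_{\widehat R,\widehat w}\ \sup_{\mathcal L}\ \mathbb E\Big(\widehat R-\sum_j\widehat w_jR_j\Big)^2=\frac1{n_\star}.$$

Part (b) says that neither nonlinear estimates nor adaptive weights improve on the linear program. The proof uses two lemmas.

**Lemma 2.1.** *If $\lambda$ is feasible and positive, then for all real $c_j$,*
$$\mathbb E\Big(\sum_jc_jg_j\Big)^2\le\sum_j\frac{c_j^2\,\mathbb Eg_j^2}{\lambda_j}.$$

**Proof of Lemma 2.1.** Condition on the seed and write the Hoeffding decomposition $g_j=\sum_{N\subseteq[n]}g_{j,N}$. Components indexed by different sets $N$ are orthogonal. The function $g_j$ depends only on $Z_{T_j}$ and $Z_{i_j}$, and it integrates to zero in $Z_{i_j}$. Hence $g_{j,N}=0$ unless $i_j\in N\subseteq T_j\cup\{i_j\}$, that is, unless $j\in K_N$. By Cauchy–Schwarz,
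$$\Big\|\sum_jc_jg_j\Big\|_2^2=\sum_N\Big\|\sum_{j\in K_N}c_jg_{j,N}\Big\|_2^2\le\sum_N\lambda(K_N)\sum_{j\in K_N}\frac{c_j^2\|g_{j,N}\|_2^2}{\lambda_j}\le\sum_j\frac{c_j^2\|g_j\|_2^2}{\lambda_j}.$$
Now average over the seed. ∎

We state the second lemma in a form that also covers Section 3.

**Lemma 2.2.** *Let finitely many blocks $B\subseteq[m]$ cover $[m]$, with costs $r_B\ge1$. Let $v$ be the minimum of $\sum_jw_j^2/\lambda_j$ subject to $\lambda(B)\le r_B$ for all $B$. Then there are $y_{j,B}\ge0$, vanishing for $j\notin B$, such that*
$$\sum_By_{j,B}=1\ \text{ for all }j,\qquad\sum_B\frac{b_B^2}{r_B}=v,\qquad\text{where } b_B=\sum_jw_j\sqrt{y_{j,B}}.$$

**Proof of Lemma 2.2.** The minimum is attained at a positive $\lambda$. The Karush–Kuhn–Tucker conditions give $\mu_B\ge0$ with $w_j^2/\lambda_j^2=\sum_{B\ni j}\mu_B$, and with $\lambda(B)=r_B$ whenever $\mu_B>0$. Multiplying by $\lambda_j$ and summing gives $v=\sum_B\mu_Br_B$. Put $y_{j,B}=\mu_B\lambda_j^2/w_j^2$ for $j\in B$. Then $b_B=\sqrt{\mu_B}\,r_B$, and both claims follow. ∎

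**Proof of Theorem 1.** Both upper bounds follow from Lemma 2.1, using the optimal weights in (b).

For the lower bounds, let $Z_i$ encode independent uniforms $\zeta_i^N$, one for each nonempty $N$, and set
$$G_N=\Phi^{-1}\Big(\operatorname{frac}\Big(\sum_{i\in N}\zeta_i^N\Big)\Big).$$
These are independent standard normals. The family $(G_N)_{N\ni i}$ is independent of all observations other than $Z_i$. If $j\in K_N$, then $G_N$ is a function of $(Z_{i_j},Z_{T_j})$.

For (a), apply Lemma 2.2 to the cliques with unit costs, and take $\ell_j(Z_{i_j})=\sum_N\sqrt{y_{j,N}}\,G_N$. Then $R_j=0$ and $\mathbb Eg_j^2=1$. The error $\sum_Nb_NG_N$ has variance $1/n_{\rm eff}$.

For (b), linear programming duality gives $\mu_N\ge0$ with $\sum_N\mu_N=n_\star$ and $M_j:=\sum_{N:\,j\in K_N}\mu_N\ge1$. For $\theta\in\mathbb R$, take
$$\ell_j(Z_{i_j})=\frac1{M_j}\sum_{N:\,j\in K_N}\sqrt{\mu_N}\,\big(G_N+\theta\sqrt{\mu_N}\big).$$
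Then $R_j=\theta$ and $\mathbb Eg_j^2=1/M_j\le1$, so the target is $\theta$ for every $\widehat w$. The held-out losses are a fixed function of a Gaussian vector with mean $\theta(\sqrt{\mu_N})_N$ and identity covariance. The minimax squared error for $\theta$ in this location model is $1/\sum_N\mu_N=1/n_\star$. ∎

### 2.2 Training-conditional coverage

The same number governs the prediction set (2).

**Theorem 2 (Coverage at the rate $n_{\rm eff}^{-1/2}$).**

*(a) For every design, distribution and choice of scores, and every $b\in(2\alpha,1]$,*
$$\mathbb P(\alpha_P\ge b)\le\frac{4b}{3(b-2\alpha)^2\,n_{\rm eff}}.$$
*In particular, with probability at least $1-\delta$,*
$$\alpha_P\le2\alpha+\sqrt{\frac{8\alpha}{3\delta n_{\rm eff}}}+\frac4{3\delta n_{\rm eff}}.$$

*(b) There is $c_\alpha>0$, depending only on $\alpha$, such that every design admits scores with*
$$\mathbb P\Big(\alpha_P\ge2\alpha+\frac{c_\alpha}{\sqrt{n_{\rm eff}}}\Big)\ge c_\alpha.$$

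We prove (a) here and (b) in Appendix A.1. Attach an independent uniform $\tau_i$ to each $Z_i$, treating it as part of the observation. Define the population rank
$$U_j=P\{z:s_j(z)>s_j(Z_{i_j})\}+\tau_{i_j}P\{z:s_j(z)=s_j(Z_{i_j})\}.$$
It is uniform conditionally on the seed and all observations other than $Z_{i_j}$.

**Lemma 2.3.** *Let $b\in(0,1]$ and $X_j=(1-U_j/b)_+$. If $\alpha_P\ge b$, then $\sum_jw_jX_j\le\alpha$.*

**Proof of Lemma 2.3.** The complement of $\mathcal C$ has mass $\alpha_P$. The part of it on which $s_j(z)\le s_j(Z_{i_j})$ has mass at least $(\alpha_P-U_j)_+$. Therefore
$$\alpha\,\alpha_P\ge\int_{\mathcal C^c}\widehat p\,dP\ge\sum_jw_j(\alpha_P-U_j)_+.$$
Divide by $\alpha_P$ and use $\alpha_P\ge b$. ∎

**Proof of Theorem 2(a).** Each $X_j$ is a held-out loss with risk $b/2$ and second moment $b/3$. By Lemma 2.1, $\sum_jw_jX_j$ has variance at most $b/(3n_{\rm eff})$. Apply Lemma 2.3 and Chebyshev's inequality. ∎

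A design with bounded $n_{\rm eff}$ may still offer a weaker guarantee, which we can identify exactly. For a sequence of designs indexed by $n$, let $\kappa_n(L)$ be the largest weight of a union of at most $L$ cliques, and set
$$\kappa=\lim_{L\to\infty}\limsup_{n\to\infty}\kappa_n(L).$$

**Theorem 3 (The exact asymptotic guarantee).** *For any sequence of designs, let*
$$\alpha_\star=\min\Big\{1,\frac{2\alpha}{1-\kappa}\Big\},$$
*with $\alpha_\star=1$ if $\kappa=1$. Taking suprema over distributions and scores,*
$$\lim_n\ \sup\ \mathbb P(\alpha_P\ge b)=0\ \text{ if }b>\alpha_\star,\qquad\limsup_n\ \sup\ \mathbb P(\alpha_P\ge b)>0\ \text{ if }b<\alpha_\star.$$
*Moreover, $\kappa=0$ if and only if $n_{\rm eff}\to\infty$.*

Cliques of nonvanishing weight are thus the only obstruction to the $2\alpha$ guarantee. Leave-one-out, and folds of any bounded size, have $\kappa=1$. The warm start of Example 3 has $\kappa=\gamma$, so it raises the guarantee to exactly $\min\{1,2\alpha/(1-\gamma)\}$.

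### 2.3 Dependence on the confidence level

Theorem 2(a) is polynomial in $1/\delta$, whereas the known bound for rolling-CP is logarithmic. This difference is real.

Call a set of comparisons *sequential* if it can be ordered so that each calibration index is absent from all earlier comparisons, both as a training index and as a calibration index.

**Proposition 1.**

*(a) Suppose there is a random sequential set $J$ with $\mathbb P(j\in J)=\nu w_j$ for all $j$. Then, for $b\in(2\alpha,1]$,*
$$\mathbb P(\alpha_P\ge b)\le\exp\Big(-\frac{3\nu(b-2\alpha)^2}{8b}\Big).$$

*(b) There are designs with $n_{\rm eff}\to\infty$, and scores, for which $\mathbb P(\alpha_P=1)\ge c_\alpha/n_{\rm eff}$.*

Part (a) applies to rolling-CP with $\nu=n$, and to folds of size $h$ with $\nu=h$. Part (b) shows that the order $1/n_{\rm eff}$ in Theorem 2(a) cannot be improved in general.

## 3 Coverage guarantees under symmetry

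The checksum $G_N$ requires a learner that knows which of its training points belong to $N$. Call scores or losses *symmetric* if each is invariant under permutations of its training data. Symmetry alone, with no stability, changes the answer.

Replace the cliques by two kinds of blocks:

- the *stars* $\{j:i_j=i\}$, of cost $1$;
- the *balls* $B(N,r)=\{j:\ i_j\in N,\ |N\triangle T_j|\le r\}$, of cost $r\in[n]$.

Let $1/n_{\rm sym}$ be the minimum of $\sum_jw_j^2/\lambda_j$ subject to $\lambda(B)\le r_B$ for all these blocks. Define $\kappa_{\rm sym}$ in the same way as $\kappa$, using unions of blocks of total cost at most $L$.

**Theorem 4 (Symmetric learners).**

*(a) For every design, with the supremum over symmetric members of $\mathcal L$,*
$$\frac1{30\,n_{\rm sym}}\le\sup\ \mathbb E\Big(\sum_jw_jg_j\Big)^2\le\frac{19}{n_{\rm sym}}.$$
*The lower bound holds already for losses with values in $[-1,1]$.*

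*(b) For symmetric scores, Theorem 2(a) holds with $n_{\rm sym}/19$ in place of $n_{\rm eff}$.*

*(c) Theorem 3 holds over symmetric scores, with $\kappa_{\rm sym}$ and $n_{\rm sym}$ in place of $\kappa$ and $n_{\rm eff}$.*

The proof is in Appendix B. The theorem says that comparisons in a ball of radius $r$ are together worth at most about $r$ observations. Apart from repeated calibration indices, there is no other constraint.

The gain from symmetry can be of order $n$. Let $n=2m$, and take equal weights, $i_j=j$ and
$$T_j=([m]\setminus\{j\})\cup\{m+1,\dots,m+j\},\qquad j\in[m].$$
This is leave-one-out on $[m]$ with a varying number of extra training points. All comparisons lie in $K_{[m]}$, so $n_{\rm eff}=1$. However, $|T_j\triangle T_k|=|j-k|+2$ for $j\ne k$, so a ball of radius $r$ contains fewer than $2r$ comparisons. Taking $\lambda_j=1/2$ gives $n_{\rm sym}\ge n/4$. This design has coverage at the rate $n^{-1/2}$ for every symmetric learner, yet it can fail almost completely for an order-dependent one.

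## 4 Optimal designs

Let $\bar h=\sum_jw_j(n-|T_j|)$ be the average number of observations that a model does not see. A single holdout set has $n_{\rm eff}=\bar h$.

**Theorem 5 (The limits of data reuse).**

*(a) Every design has $n_{\rm eff}\le n$. If equality holds, then $\sum_jw_j|T_j|\le(n-1)/2$. Rolling-CP attains both bounds.*

*(b) Among designs with $|T_j|\ge n-h$ for all $j$, the largest value of $n_{\rm eff}$ is*
$$\binom nl\Big/\binom{n-h}{l-1},\qquad l=\lfloor n/h\rfloor.$$
*It is attained by weighting equally all pairs $(i,T)$ with $i\notin T$ and $|T|=n-h$.*

*(c) Every design has $n_{\rm eff}\le e\bar h$ and $n_{\rm sym}\le8\bar h$. The constant $e$ is best possible.*

**Proof of Theorem 5.** Comparison $j$ lies in $\binom{|T_j|}{l-1}$ cliques $K_N$ with $|N|=l$. Summing the constraints over these $N$ gives, for feasible $\lambda$,
$$\sum_j\lambda_j\binom{|T_j|}{l-1}\le\binom nl.\tag{4}$$

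(a) Taking $l=1$ gives $n_\star\le n$. If $n_{\rm eff}=n$, equality in Cauchy–Schwarz forces the minimizer in (3) to be $\lambda=nw$. Now take $l=2$.

(b) By (4), $n_\star\le a_l:=\binom nl/\binom{n-h}{l-1}$ for $1\le l\le n-h+1$. In the stated design, a constant vector $\lambda$ of total mass $\min_la_l$ is feasible by symmetry. Finally, $a_{l+1}\ge a_l$ exactly when $lh\ge n-h+1$, so the minimum is at $l=\lfloor n/h\rfloor$.

(c) Form a random set $N$ by including each index independently with probability $p=1/\bar h$. Then $\pi_j:=\mathbb P(j\in K_N)=p(1-p)^{n-|T_j|-1}$, and $\sum_j\lambda_j\pi_j\le1$. Cauchy–Schwarz and Jensen's inequality give
$$\sum_j\frac{w_j^2}{\lambda_j}\ge\Big(\sum_jw_j\sqrt{\pi_j}\Big)^2\ge p(1-p)^{\bar h-1}\ge\frac1{e\bar h}.$$
The value in (b) equals $\frac nl\prod_{s=1}^{h-1}\frac{n-s}{n-l+1-s}$. As $n\to\infty$ it tends to $h(1-1/h)^{1-h}$, which is asymptotic to $eh$ for large $h$.

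For the symmetric bound, the ball $B([n],\min\{n,\lfloor2\bar h\rfloor\})$ has weight at least $1/2$. Cauchy–Schwarz then gives $1/n_{\rm sym}\ge1/(8\bar h)$. ∎

One training run comes close to this limit. Give the rolling comparisons weights $w_i\propto(3h-(n-i))_+$, where $3h\le n$. As $h\to\infty$, we have $\bar h\sim h$ and $n_{\rm eff}=1/\sum_iw_i^2\sim9h/4$. This exceeds $82\%$ of what any design can achieve, while $K$-fold cross-validation achieves only $h$.

## 5 Discussion

At fixed confidence, the property of rolling-CP that matters is that no two observations train each other's models. Sequential order gives, in addition, exponential tails.

Three questions remain open. First, Proposition 1 shows that $n_{\rm eff}$ does not determine behavior at very high confidence, and its proof suggests a link with index coding. Second, for symmetric learners we have determined the variance up to constants and the asymptotic guarantee exactly, but we have not proved an analogue of Theorem 2(b). Third, our arguments require i.i.d. data and training sets chosen independently of the data. They do not cover finite exchangeable sequences or data-dependent designs.

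## A Proofs for Section 2

Write $\bar w_i=\sum_{j:\,i_j=i}w_j$ for the total calibration weight of observation $i$.

### A.1 Proof of Theorem 2(b)

Put $v=1/n_{\rm eff}\le1$. Cauchy–Schwarz on each clique $K_{\{i\}}$ gives $\sum_i\bar w_i^2\le v$. Take $y_{j,N}$ and $b_N$ from Lemma 2.2, so that $\sum_Nb_N^2=v$.

We use a standard maximal inequality. If $F_i:[0,1)\to[0,d_i]$ are independent random nondecreasing functions, then
$$\mathbb E\sup_x\Big|\sum_i\big(F_i(x)-\mathbb EF_i(x)\big)\Big|\le C\|d\|_2\tag{5}$$
for a universal $C$. Indeed, $\sum_i(F_i(x)-F_i(x'))^2\le|\Psi(x)-\Psi(x')|$, where $\Psi=\sum_id_iF_i$ takes values in $[0,\|d\|_2^2]$. So the vectors $(F_i(x))_i$ have covering number at most $1+\epsilon^{-2}$ at scale $\epsilon\|d\|_2$. Symmetrization and Dudley's entropy bound give (5); see van der Vaart and Wellner (1996, Sections 2.2–2.3).

**Step 1: the scores.** Let $z$ encode independent variables $I\sim\mathrm{Bernoulli}(a)$ and $\zeta\sim\mathrm{Unif}[0,1)$, where $a\in[2\alpha,\frac12+\alpha]$ is chosen below. Write $\chi(\zeta)=\exp(2\pi\sqrt{-1}\,\zeta)$, and let $\operatorname{Arg}\in[0,1)$ be the complex argument divided by $2\pi$.

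The seed consists of independent variables $\Gamma_N$ and $\omega_j$. Each $\Gamma_N$ has independent standard normal real and imaginary parts. Each $\omega_j$ equals $1$ with probability $1/2$ and is otherwise uniform on the unit circle. Set $s_j(z)=-1$ if $I=0$, and otherwise
$$s_j(z)=\operatorname{Arg}\Big(\omega_j\,\chi(\zeta)\sum_{N:\,j\in K_N}\sqrt{y_{j,N}}\;\Gamma_N\prod_{i\in N\setminus\{i_j\}}\chi(\zeta_i)\Big).$$
This uses only training data in $T_j$.

By rotation invariance, the variables $\widetilde\Gamma_N=\Gamma_N\prod_{i\in N}\chi(\zeta_i)$ are i.i.d. with the law of $\Gamma_N$. They are independent of the data and the $\omega_j$. Put
$$W_j=\sum_N\sqrt{y_{j,N}}\,\widetilde\Gamma_N,\qquad A_j=\operatorname{Arg}W_j,\qquad A_j'=\operatorname{Arg}(\omega_jW_j).$$
For a test point with $I=1$,
$$\widehat p(z)=\sum_iI_if_i(\zeta),\qquad f_i(\zeta)=\sum_{j:\,i_j=i}w_j\mathbf 1\{\operatorname{frac}(A_j'+\zeta-\zeta_i)\le A_j'\}.$$
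Given $\widetilde\Gamma$, all the $I_i$ and $f_i$ are independent, and for every $\zeta$,
$$\mathbb E[f_i(\zeta)\mid\widetilde\Gamma]=m_i:=\sum_{j:\,i_j=i}w_j\Big(\frac{A_j}2+\frac14\Big)\ge\frac{\bar w_i}4.$$
Each indicator in $f_i$ is that of an arc. Thus $f_i$ is a difference of two nondecreasing functions with values in $[0,2\bar w_i]$.

**Step 2: a common fluctuation.** Let $M=\sum_jw_j(A_j-\frac12)$, so that $\sum_im_i=(1+M)/2$. Each $A_j$ is a held-out loss with risk $1/2$, so Lemma 2.1 gives $\mathbb EM^2\le v$.

Let $G=v^{-1/2}\sum_Nb_N\operatorname{Im}\widetilde\Gamma_N$, which is standard normal. Since $\mathbb E[\operatorname{Im}\widetilde\Gamma_N\mid W_j]=\sqrt{y_{j,N}}\operatorname{Im}W_j$, we have
$$\mathbb E[MG]=-\gamma\sqrt v,\qquad\gamma=-\mathbb E[(A_j-\tfrac12)\operatorname{Im}W_j]=\frac1{\sqrt{8\pi}}.$$
With $t=\gamma\sqrt v/2$, Hölder's inequality gives
$$\gamma\sqrt v\le t+\sqrt v\,\|G\|_4\,\mathbb P(|M|>t)^{1/4}.$$
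Complex conjugation shows that $M$ is symmetric about zero. Hence, for a universal $c_1>0$, the event
$$\sum_im_i\le\tfrac12-c_1\sqrt v\tag{6}$$
has probability at least $c_1$. From now on, condition on a value of $\widetilde\Gamma$ satisfying (6).

**Step 3: excluding all test points with $I=1$.** For $L>0$, let $\eta_i=\min\{1,L\bar w_i/\sqrt v\}$. Let $\mathbb Q$ change the law of each $I_i$ to $\mathrm{Bernoulli}(a(1-\eta_i))$, leaving everything else unchanged. Put $\sigma^2=\sum_{i:\,\eta_i<1}\bar w_i^2$.

Indices with $\eta_i=1$ contribute nothing to $\widehat p$ under $\mathbb Q$. By (5) and Markov's inequality, there is a universal $C_0$ such that, with $\mathbb Q$-probability at least $1/2$,
$$\sup_{z:\,I=1}\widehat p(z)\le a\sum_i(1-\eta_i)m_i+C_0\sigma\le\frac a2-ac_1\sqrt v-\frac{aL\sigma^2}{4\sqrt v}+C_0\sigma.$$
The last two terms sum to at most $C_0^2\sqrt v/(aL)$. Choose $L=C_0^2/(2\alpha^2c_1)$. Since $a\ge2\alpha$, the whole bound is then at most $a/2-\alpha c_1\sqrt v$. Now take
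$$a=2\alpha+\min\{2\alpha c_1,\tfrac12-\alpha\}\sqrt v.$$
On this event $\widehat p\le\alpha$ throughout $\{I=1\}$, so $\alpha_P\ge a$.

Finally,
$$\mathbb E\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\prod_i\Big(1+\frac{a\eta_i^2}{1-a}\Big)\le\exp\Big(\frac{L^2}{1/2-\alpha}\Big)=:D_\alpha.$$
By Cauchy–Schwarz, the event has conditional $\mathbb P$-probability at least $1/(4D_\alpha)$. Therefore $\mathbb P(\alpha_P\ge a)\ge c_1/(4D_\alpha)$. ∎

### A.2 Proof of Theorem 3

We write the proof for blocks with costs, so that it also proves Theorem 4(c). Cliques have cost one. We use Lemma 2.1, or its symmetric version (8), and the following property. Each block $B$ has a center $N_B$, and each $j\in B$ has a set $T_{j,B}\subseteq T_j$, such that
$$i_j\in N_B\setminus T_{j,B},\qquad|N_B\triangle T_{j,B}|\le r_B.\tag{7}$$
For $K_N$, take $N_B=N$ and $T_{j,B}=N\setminus\{i_j\}$. For $B(N,r)$, take $N_B=N$ and $T_{j,B}=T_j$. For the star of $i$, take $N_B=\{i\}$ and $T_{j,B}=\varnothing$. In the last two cases, a sum over $T_{j,B}$ is symmetric in the training data. Note that the star of $i$ is also the clique $K_{\{i\}}$.

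**Upper bound.** We may assume $\alpha_\star<b\le1$, so that $2\gamma:=(1-\kappa)b/2-\alpha>0$. Fix $L$. As long as some block $B$ has remaining weight greater than $r_B/L$, remove its comparisons. The removed blocks have total cost at most $L$. Hence the remaining set $J$ has $w(J)\ge1-\kappa_n(L)$.

The vector $\lambda_j=Lw_j$ satisfies all block constraints on $J$, so $\sum_{j\in J}w_jX_j$ has variance at most $19/L$. For large $n$, its mean $w(J)b/2$ is at least $\alpha+\gamma$. Since $X_j\ge0$, Lemma 2.3 gives $\mathbb P(\alpha_P\ge b)\le19/(L\gamma^2)$. Let $n\to\infty$ and then $L\to\infty$.

**Lower bound.** Fix $0<b<a<\alpha_\star$. There are $L_0$ and $\gamma>0$ such that, for infinitely many $n$,
$$(1-\kappa_n(L_0))\,a/2\le\alpha-2\gamma.$$
For such $n$, select blocks attaining $\kappa_n(L_0)$, together with the stars of all $i$ with $\bar w_i>1/L_1$. Their total cost is at most $L=L_0+L_1$. Let $J$ be the set of uncovered comparisons.

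Let $z$ encode independent variables $I\sim\mathrm{Bernoulli}(a)$, $\zeta\sim\mathrm{Unif}[0,1)$ and a color uniform on $[q]$. For $S\subseteq[n]$, let $H(S)\in\mathbb F_2^q$ be the color counts of $Z_S$ modulo two. The seed contains independent uniform variables $\theta_j\in[0,1)$ and $h_B\in\mathbb F_2^q$. Define the scores as follows.

- For $j\in J$, put $s_j(z)=\operatorname{frac}(\zeta+\theta_j)$ if $I=1$, and $s_j(z)=-1$ otherwise.
- For $j\notin J$, fix a selected block $B\ni j$. Put $s_j(z)=-1$ if $h_B+H(T_{j,B})$ is nonzero at the color of $z$, and $s_j(z)=0$ otherwise.

Let $\mathcal E$ be the event that $h_B=H(N_B)$ for every selected block. It has probability at least $2^{-qL}$, and is independent of the data and the $\theta_j$. Condition on $\mathcal E$ and on $I_{n+1}=1$.

For $j\notin J$, we have $h_B+H(T_{j,B})=H(N_B\triangle T_{j,B})$. By (7), $s_j(Z_{i_j})=-1$ unless the color of $Z_{i_j}$ is repeated in $N_B\triangle T_{j,B}$. Likewise $s_j(Z_{n+1})=0$ unless the test color occurs in that set. So comparison $j$ contributes to $\widehat p(Z_{n+1})$ with probability at most $2L/q$. The total contribution of these comparisons exceeds $\gamma$ with probability at most $2L/(q\gamma)$.

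Given $Z_{n+1}$, the contribution of $J$ is a sum of independent terms, one for each calibration index. Its mean is $w(J)a/2\le\alpha-2\gamma$ and its variance is at most $1/L_1$. It therefore exceeds $\alpha-\gamma$ with probability at most $1/(L_1\gamma^2)$.

Choose $L_1$ and then $q$, independently of $n$, so that these two probabilities sum to at most $(a-b)/2$. Then
$$\mathbb E\big[P(\mathcal C\cap\{I=1\})\mid\mathcal E\big]\le(a-b)/2.$$
Markov's inequality gives $\mathbb P(\alpha_P\ge b)\ge2^{-qL-1}$.

**The equivalence.** Let $v$ be the value of the convex program. Cauchy–Schwarz gives $\kappa_n(L)^2\le Lv$, so $v\to0$ implies $\kappa=0$. Conversely, let $\rho=\max_Bw(B)/r_B$. The vector $w/\rho$ satisfies all constraints, so $v\le\rho\le\max\{\kappa_n(L),1/L\}$ for every $L$. Thus $\kappa=0$ implies $v\to0$. ∎

### A.3 Proof of Proposition 1

(a) Along a sequential set, each $U_j$ is uniform conditionally on the earlier ones, so the $X_j$ are independent. For $t\ge0$, we have $\mathbb Ee^{-tX_j}\le\exp(-tb/2+t^2b/6)$. Hence every fixed sequential $J$ satisfies
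$$\mathbb E\exp\Big(\sum_{j\in J}\big[t(b/2-X_j)-t^2b/6\big]\Big)\le1.$$
By Jensen's inequality, the same holds with $\sum_{j\in J}$ replaced by $\nu\sum_jw_j$. Apply Markov's inequality and Lemma 2.3, with $t=3(b/2-\alpha)/b$.

(b) Fix a prime $q\ge2/\alpha$. Index the observations by all pairs $(u_i,v_i)\in\mathbb F_q^r\times\mathbb F_q^r$ with $\langle u_i,v_i\rangle\ne0$, so that $n\ge q^{2r}/4$. Use one comparison for each $i$, with equal weights and
$$T_i=\{k\ne i:\langle u_i,v_k\rangle\ne0\}.$$
Any clique of $G$ lies in a product $U\times V$ on which the inner product never vanishes. For a primitive $q$th root of unity $\psi$, this gives
$$0=|U||V|+\sum_{c\ne0}\ \sum_{u\in U,\,v\in V}\psi^{c\langle u,v\rangle}.$$
Each inner sum has modulus at most $\sqrt{q^r|U||V|}$, by Cauchy–Schwarz and Parseval's identity. Hence $|U||V|\le q^{r+2}$ and $n_{\rm eff}\ge q^{r-2}/4$.

Let $z$ encode a uniform $\xi(z)\in\mathbb F_q$, write $\xi_k=\xi(Z_k)$, and define
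$$\widehat\xi_i=-\langle u_i,v_i\rangle^{-1}\sum_{k\in T_i}\langle u_i,v_k\rangle\,\xi_k,\qquad s_i(z)=\mathbf 1\{\xi(z)\ne\widehat\xi_i\}.$$
With probability at least $q^{-r}$, we have $\sum_k\xi_kv_k=0$, and then $\widehat\xi_i=\xi_i$ for all $i$. In that case $\widehat p(z)$ is the empirical frequency of the symbol $\xi(z)$. All frequencies are at most $2/q\le\alpha$, except on an event of probability at most $qe^{-2n/q^2}$. For large $r$, therefore,
$$\mathbb P(\alpha_P=1)\ge\frac{q^{-r}}2\ge\frac1{8q^2n_{\rm eff}}.\qquad∎$$

## B Proofs for Section 3

### B.1 Upper bound in Theorem 4(a)

We show that, for symmetric losses and any positive $\lambda$ satisfying the star and ball constraints,
$$\mathbb E\Big(\sum_jw_jg_j\Big)^2\le19\sum_j\frac{w_j^2\,\mathbb Eg_j^2}{\lambda_j}.\tag{8}$$
The argument does not use $\sum_jw_j=1$.

Condition on the seed and expand the square. Pairs with $i_j=i_k$ contribute at most $\sum_jw_j^2\|g_j\|_2^2/\lambda_j$, by Cauchy–Schwarz on each star. If $i_j\ne i_k$, the Hoeffding decompositions of $g_j$ and $g_k$ share no index set unless $i_j\in T_k$ and $i_k\in T_j$. Write $j\sim k$ in that case.

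Let $t_j=|T_j|$, $N_j=T_j\cup\{i_j\}$ and $x_{j,l}^2=\sum_{|N|=l+1}\|g_{j,N}\|_2^2$. By symmetry, the $\binom{t_j}l$ possible components in this sum have equal norms. For $j\sim k$, put $c=|T_j\cap T_k|$. The two functions share $\binom c{l-1}$ index sets of size $l+1$, so
$$|\mathbb Eg_jg_k|\le\sum_{l=1}^{\min(t_j,t_k)}\frac{\binom c{l-1}}{\sqrt{\binom{t_j}l\binom{t_k}l}}\;x_{j,l}\,x_{k,l}.\tag{9}$$

Fix $l\ge1$, and consider only comparisons with $t_j\ge l$. Put $p_j=l/t_j\le1$ and $u_{jk}=|N_j\setminus N_k|=t_j-1-c$. Then
$$\frac{\binom c{l-1}}{\binom{t_j}l}=p_j\frac{\binom c{l-1}}{\binom{t_j-1}{l-1}}\le p_j\,e^{-(l-1)u_{jk}/t_j}\le e\,p_j\,e^{-p_ju_{jk}}.$$
The coefficient in (9) is therefore at most $e\sqrt{p_jp_k}\,D_{jk}$, where
$$D_{jk}=D_{kj}=\exp\{-(p_ju_{jk}+p_ku_{kj})/2\}.$$
Apply $2AB\le A^2+B^2$ with $A=\sqrt{p_j}\,w_jx_{j,l}/\lambda_j$ and $B$ its counterpart for $k$. The total contribution of level $l$ is then at most
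$$e\sum_j\frac{w_j^2x_{j,l}^2}{\lambda_j}\cdot p_j\sum_{k\sim j}\lambda_kD_{jk}.\tag{10}$$
We split the inner sum into two parts.

*Terms with $t_k\le2t_j$.* Here $D_{jk}\le e^{-p_jd_{jk}/4}$, where $d_{jk}=|N_j\triangle N_k|$. Also $i_k\in N_j$ and $|N_j\triangle T_k|=d_{jk}+1$. The ball constraints centered at $N_j$ thus give $\lambda\{k\sim j:d_{jk}\le x\}\le x+1$. Consequently,
$$p_j\sum_k\lambda_kD_{jk}\le p_j\int_0^\infty\frac{p_j}4e^{-p_jx/4}(x+1)\,dx=4+p_j\le5.$$

*Terms with $t_k>2t_j$.* Here $u_{kj}\ge t_k-t_j>t_k/2$, so $D_{jk}\le e^{-l/4}$. Since $i_k\in T_j$, the star constraints bound the total $\lambda$-mass of these terms by $t_j$. Consequently,
$$p_j\sum_k\lambda_kD_{jk}\le l\,e^{-l/4}\le4/e.$$

Sum (10) over $l$, using $\sum_lx_{j,l}^2\le\|g_j\|_2^2$, and average over the seed. This gives (8), because $1+5e+4<19$. ∎

### B.2 Lower bound in Theorem 4(a)

Take $y_{j,B}$ and $b_B$ from Lemma 2.2 for the stars and balls, and take $N_B$ and $T_{j,B}$ from (7). Let $Z_i$ encode independent uniform signs $\epsilon_i^B$, and let the seed contain independent $\theta_B\sim\mathrm{Unif}[0,2\pi)$. Define
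$$\phi_B(S)=\theta_B+r_B^{-1/2}\sum_{i\in S}\epsilon_i^B,\qquad G_B=-\sqrt2\cos\phi_B(N_B),$$
$$\sigma_{j,B}=\epsilon_{i_j}^B\operatorname{sign}\big(\sin\phi_B(T_{j,B})\big),\qquad\ell_j(Z_{i_j})=\sin\Big(\sum_{B\ni j}\sqrt{y_{j,B}}\,\sigma_{j,B}\Big).$$
The losses are symmetric and bounded by one. Each is odd in the signs of $Z_{i_j}$, so $R_j=0$. Variables belonging to different blocks are independent, and the $G_B$ are orthonormal.

Let $c_0=\sin1\cos1$. On $[0,1]$, we have $\sin x\ge x\sin1$ and $\cos x\ge(\cos1)^{x^2}$. Fix $j\in B$ and put $d=|N_B\triangle T_{j,B}|\le r_B$. Integrating first over $\theta_B$,
$$\mathbb E[\sigma_{j,B}G_B]=\frac{\sqrt8}\pi\,\mathbb E\Big[\epsilon_{i_j}^B\sin\big(\phi_B(N_B)-\phi_B(T_{j,B})\big)\Big]=\frac{\sqrt8}\pi\sin(r_B^{-1/2})\cos^{d-1}(r_B^{-1/2})\ge\frac{\sqrt8\,c_0}{\pi\sqrt{r_B}}.$$
For fixed $j$, the $\sigma_{j,B}$ are independent uniform signs. Since $\sum_By_{j,B}=1$,
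$$\mathbb E[g_jG_B]=\sin\big(\sqrt{y_{j,B}}\big)\,\mathbb E[\sigma_{j,B}G_B]\prod_{B'\ne B}\cos\big(\sqrt{y_{j,B'}}\big)\ge\frac{\sqrt8\,c_0^2}\pi\sqrt{\frac{y_{j,B}}{r_B}}.$$
For $j\notin B$, this expectation is zero. Bessel's inequality now gives
$$\mathbb E\Big(\sum_jw_jg_j\Big)^2\ge\frac{8c_0^4}{\pi^2}\sum_B\frac{b_B^2}{r_B}\ge\frac1{30\,n_{\rm sym}}.\qquad∎$$

### B.3 Proof of Theorem 4(b) and (c)

If $s_j$ is symmetric, then so is the loss $X_j$. Part (b) follows from the proof of Theorem 2(a), with (8) in place of Lemma 2.1. Part (c) is Appendix A.2 applied to stars and balls, for which all the scores constructed there are symmetric. ∎
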